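\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{\bf Which correlation functions give a proper reference posterior in spatial Student-t regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference posterior of a spatial regression model is known to be proper for a few standard correlation families. We study how far that list can be extended, for Student-t and Gaussian models with sites in the plane, no nugget, and any continuous isotropic correlation function that is valid in three dimensions and vanishes at infinity. For a constant mean and the exact reference prior, one explicit integral of the variogram decides the question. If it converges, the posterior is proper for every non-collinear design and almost all data. If it diverges, the posterior is improper for almost every design of each size $n\ge3$ and all data. With arbitrary regressors, the wave correlation gives an improper posterior on every design for which the prior is not identically zero. When there is an intercept, so does an explicit perturbation of the exponential correlation that is valid in all dimensions. For priors with variance factor $(\sigma^2)^{-a}$, the bounds $a>1$ with an intercept and $a>1/2$ without one are the best that give propriety for all monotone correlation functions and almost all data. Finally, for a constant mean and scale mixtures of Gaussian correlations, propriety is stable under small perturbations exactly when the field is mean square differentiable.
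\end{abstract}

\section{Introduction}

A Bayesian analysis of geostatistical data needs a correlation function and a prior for its range. The reference prior is an attractive default because a single formula supplies it for any correlation function. The joint prior is improper, however, so the formula can be used only after the posterior is known to be proper.

For Gaussian processes this question was opened by \citet{berger}, who considered the spherical, power exponential, Cauchy and Mat\'ern families. Their sufficient conditions rest on an expansion of the correlation matrix at large range. \citet{mure} found that these conditions fail for the smooth members of the families, and proved propriety for them by another method, in any dimension, for any regressors and for data outside a hyperplane. Several ranges and a nugget were treated by \citet{paulo}, \citet{ren} and \citet{kazianka}, among others. The review of \citet{gu} describes the state of the theory, which consists of sufficient conditions checked family by family.

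In the Student-t setting, \citet{osiewalski} showed that the prior $1/\sigma^2$ makes the marginal inference on regression and correlation parameters the same as under normal errors. \citet{ordonez} proposed an approximate reference prior for the spatial Student-t regression model with unknown degrees of freedom. For the same four families, their Table~1 lists values of $a$ for which the variance factor $(\sigma^2)^{-a}$ is stated to give a proper posterior. They name more general correlation functions as a topic for further work.

Here we find the limits of such a generalization. We know of no earlier necessary condition on the correlation function, and of no earlier isotropic example in which the exact reference posterior is improper for all data. Let $\rho$ be a continuous isotropic correlation function that is valid in $\RR^3$ and vanishes at infinity, let $\gamma=1-\rho$, and put
\begin{equation}\label{J}
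J(\rho)=\int_0^\infty\left|\frac{h\gamma'(h)}{\gamma(h)}-\log_2\frac{\gamma(2h)}{\gamma(h)}\right|\frac{dh}{h}.
\end{equation}
The integrand compares a tangent slope and a chord slope of the log-log variogram. Our main result is that, for planar sites, a constant mean and no nugget, $J(\rho)<\infty$ is necessary and sufficient for propriety of the exact reference posterior, apart from null sets of designs and data. In particular, the answer is the same for all sample sizes $n\ge3$, and propriety forces the variogram to be regularly varying. We also give counterexamples that cover lattices and polynomial trends, obtain the best version of the table of \citet{ordonez} that holds for all monotone correlation functions in this class, and show that propriety for a non-differentiable Gaussian scale mixture, such as the exponential, is lost under arbitrarily small perturbations.

Section~\ref{s:model} sets up the model. Section~\ref{s:ref} derives the prior and proves the integral test. Section~\ref{s:ex} contains the counterexamples and the conditions on $a$. Section~\ref{s:ms} treats perturbations and their effect on model selection, and Section~\ref{s:disc} discusses the scope of the results. The remaining proofs are in the Appendix.

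\section{The Student-t Spatial Regression Model}\label{s:model}

Let $s_1,\dots,s_n\in\RR^2$ be distinct sites, $d_{ij}=\|s_i-s_j\|$, and let $X$ be an $n\times p$ matrix of rank $p$, with $m=n-p\ge2$. The sites and $X$ form the \emph{design}. The Student-t spatial regression (T-SR) model without nugget is
\begin{equation}\label{model}
Y\sim t_n\bigl(X\beta,\ \sigma^2R(\phi),\ \nu\bigr),\qquad R(\phi)_{ij}=\rho(d_{ij}/\phi).
\end{equation}
We take $\nu>\nu_0$ for a fixed $\nu_0>0$; \citet{ordonez} use $\nu_0=4+\varepsilon$. The model has an \emph{intercept} if $\one\in\col(X)$. Data $y\in\col(X)$ always give an improper posterior, and we exclude them throughout.

Let $\CC$ be the class of continuous isotropic correlation functions that are valid in $\RR^3$ and vanish at infinity, and let $\CC_\infty\subset\CC$ consist of those valid in every dimension. By \citet{schoenberg}, these are respectively the functions
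\begin{equation}\label{mix}
\rho(h)=\int\frac{\sin(hr)}{hr}\,F(dr)\qquad\text{and}\qquad\rho(h)=\int e^{-h^2r^2}P(dr),
\end{equation}
where $F$ and $P$ are probability measures on $(0,\infty)$. The spherical correlation lies in $\CC$, and the power exponential, Cauchy and Mat\'ern correlations lie in $\CC_\infty$. By \eqref{mix}, every $\rho\in\CC$ is continuously differentiable and smaller than one on $(0,\infty)$. Hence \eqref{J} is well defined.

It is convenient to work with $x=\log\phi$, and a dot denotes $d/dx$. Let $V=\col(X)^\perp$, let the columns $w_1,\dots,w_m$ of $W$ be an orthonormal basis of $V$, and set
\[
z=W^\top y,\qquad \Sigma=W^\top RW,\qquad \Phi=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2},\qquad Q_\xi=\xi^\top R\,\xi\quad(\xi\in\RR^n).
\]
The matrix $\Sigma$ is positive definite by Lemma~\ref{l:flat} below. Matrix norms are Frobenius norms, $\preceq$ is the order of quadratic forms, and $L^1=L^1(\RR)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\rho$, the design and the data, but not on $x$.

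\section{The Reference Prior}\label{s:ref}

\subsection{Prior and posterior densities}

The reference prior with exact marginalization is flat in $\beta$, and in the other parameters it is the Jeffreys prior of the likelihood integrated over $\beta$ \citep{berger}. \citet{ordonez} approximate two of the expectations that it involves. We use the exact prior, which follows from the known information matrix of the multivariate Student-t law \citep{lange}, and return to the approximation in Remark~\ref{r:approx}.

\begin{proposition}\label{p:prior}
The reference prior density of $(\beta,\sigma^2,x,\nu)$ is
\begin{equation}\label{prior}
\frac{\pi_1(x)\,\pi_2(\nu)}{(\sigma^2)^a},\qquad \pi_1(x)=\Bigl\{\tr\Phi^2-\frac1m(\tr\Phi)^2\Bigr\}^{1/2},
\end{equation}
with $a=1$, where $\pi_2$ is positive and integrable on $(\nu_0,\infty)$. For any $a$ with $1-m/2<a<\nu_0/2+1$, the posterior under \eqref{prior} has finite mass if and only if
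\begin{equation}\label{mass}
\int_\RR L_a(x)\,\pi_1(x)\,dx<\infty,\qquad L_a=|\Sigma|^{-1/2}\bigl(z^\top\Sigma^{-1}z\bigr)^{-(m/2+a-1)}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{a:prior}. From now on $a$ lies in this interval, \emph{proper} means that \eqref{mass} holds, and \emph{reference posterior} refers to $a=1$. The function $\pi_1$ is the prior of \citet{berger}, in the form given by \citet{mure}, and \eqref{mass} is also the propriety condition of the Gaussian model. All our theorems therefore hold for that model too.

We will use two elementary bounds. The ratio $\dot Q_\xi/Q_\xi$ is a Rayleigh quotient of $\Phi$, and $\pi_1=\min_c\|\Phi-cI\|$. So, for nonzero $\xi,\eta\in V$ and any positive differentiable function $c(x)$,
\begin{equation}\label{two}
\left|\frac{d}{dx}\log\frac{Q_\xi}{Q_\eta}\right|\le2\pi_1,\qquad
\pi_1\le\frac{\|\frac{d}{dx}(\Sigma/c)\|}{\lambda_{\min}(\Sigma/c)}.
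\end{equation}

\subsection{Bounds for an arbitrary correlation function}

A general $\rho\in\CC$ has no expansion at the origin. In its place we use the truncated spectral moments
\[
g_k(x)=\int\min(1,re^{-x})^{2k}F(dr),\qquad u=g_2/g_1 .
\]
They satisfy $1=g_0\ge g_1\ge\dots>0$ and $g_k(x)\le g_k(x-t)\le e^{2kt}g_k(x)$ for $t\ge0$. By the Cauchy--Schwarz inequality, $g_{k+1}/g_k$ is nondecreasing in $k$.

The \emph{order} of a nonzero $\xi\in\RR^n$ is the largest $k$ such that $\sum_i\xi_iq(s_i)=0$ for all polynomials $q$ of degree less than $k$ \citep[compare][]{matheron}. Choose $w_1,\dots,w_m$ with orders $k_1\le\dots\le k_m=K$ so that, for every $k$, the $w_i$ with $k_i\ge k$ span the vectors of $V$ of order at least $k$.

\begin{lemma}\label{l:flat}
Let $\rho\in\CC$ and $G=\diag(g_{k_1},\dots,g_{k_m})$.
\begin{enumerate}[(a)]
\item There is $C$ such that $C^{-1}G\preceq\Sigma\preceq CG$ and $-CG\preceq\dot\Sigma\preceq CG$ for all $x\in\RR$.
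\item If $\xi$ has order $k$, then $Q_\xi\asymp g_k$ and $|\dot Q_\xi+2kQ_\xi|\lesssim g_{k+1}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{a:flat}. It applies the diagonal rescaling used for flat limits of kernel matrices \citep{schaback,barthelme} to each frequency in \eqref{mix}. Bounding $\dot\Sigma$ by a multiple of $\Sigma$, and excluding a hyperplane of data, are ideas used by \citet{mure}.

By part (a), $\pi_1\le\|\Phi\|\lesssim1$ and $z^\top\Sigma^{-1}z\asymp\sum_iz_i^2/g_{k_i}$. Consequently
\begin{equation}\label{lik}
L_a\gtrsim g_K^{a-1}\prod_{i=1}^m\Bigl(\frac{g_K}{g_{k_i}}\Bigr)^{1/2}\quad\text{for all }y,\qquad\text{with }\asymp\text{ if }w_m^\top y\ne0 .
\end{equation}
In our propriety statements, ``almost every $y$'' can be read as ``every $y$ with $w_m^\top y\neq0$''.

Next put $f(x)=\gamma(e^{-x})$ and $\alpha=-\dot f/f$, so that $\alpha(x)=h\gamma'(h)/\gamma(h)$ at $h=e^{-x}$. Part (b), for $\xi=(1,-1)^\top$ and two sites at distance one, gives the first two relations in
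\begin{equation}\label{fa}
f\asymp g_1,\qquad |\alpha-2|\lesssim u,\qquad \frac{f(x-t)}{f(x)}=e^{2t}+O\{u(x)\}\quad\text{for each fixed }t.
\end{equation}
The third follows by integrating the second from $x-t$ to $x$, an interval on which $u\asymp u(x)$. In particular $\alpha$ is bounded. We write $t_{ij}=\log d_{ij}$, $f_{ij}=f(x-t_{ij})$ and $\alpha_{ij}=\alpha(x-t_{ij})$, so that $R_{ij}=1-f_{ij}$ for $i\neq j$.

Call $\rho$ \emph{rough} if $\limsup_{h\to0}\gamma(\lambda h)/\gamma(h)<\lambda^2$ for some $\lambda>1$. In that case \eqref{fa} gives $\liminf_{x\to\infty}u>0$. Since $u\to1$ as $x\to-\infty$ and $g_k/g_1\ge u^{k-1}$, we obtain
\begin{equation}\label{rough}
g_k\asymp g_1\quad\text{for each }k\ge1,\text{ if $\rho$ is rough.}
\end{equation}

The last tool expresses $J$ through convolutions. Write $\hat\mu(\omega)=\int e^{-\ii\omega t}\mu(dt)$. We use Wiener's lemma \citep[see][Chapter~11]{rudin}: if $c\ne0$, $k\in L^1$ and $c+\hat k$ has no real zero, then $c\delta_0+k$ has a convolution inverse of the same form. Let $\chi(t)=e^{-t}1_{\{t>0\}}$ and $\alpha_*=\alpha-\chi*\alpha$.

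\begin{lemma}\label{l:conv}
Let $\mu$ be a finite signed measure with compact support and total mass zero. Define the compactly supported measure $\mu^\sharp(dt)=\mu(dt)+\mu((-\infty,t])\,dt$. Then
\[
\mu*\alpha=\mu^\sharp*\alpha_*,\qquad
\widehat{\mu^\sharp}(\omega)=\frac{1+\ii\omega}{\ii\omega}\,\hat\mu(\omega)\ \ (\omega\ne0),\qquad
\widehat{\mu^\sharp}(0)=-\int t\,\mu(dt).
\]
Moreover, $J(\rho)<\infty$ if and only if $\alpha_*\in L^1$. In that case $\alpha(\cdot-t)-\alpha\in L^1$ for every $t$, and there is $\alpha_0\in[0,2]$ such that $\gamma(\lambda h)/\gamma(h)\to\lambda^{\alpha_0}$ as $h\to0$, for every $\lambda>0$.
\end{lemma}

This is proved in Appendix~\ref{a:conv}.

\subsection{An integral test for propriety}

\begin{theorem}\label{t:main}
Consider the T-SR model \eqref{model} with $\rho\in\CC$, and let $S$ be the $n\times2$ matrix of site coordinates.
\begin{enumerate}[(a)]
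\item Let $J(\rho)<\infty$ and $\one\in\col(X)$. If $\rank[X,S]=p+2$, the reference posterior is proper for almost every $y$. If $\rho$ is rough, it is proper for every $y$, without the rank condition.
\item Let $J(\rho)=\infty$, $X=\one$ and $n\ge3$. For Lebesgue almost every $(s_1,\dots,s_n)$, the reference posterior is improper for every $y$.
\end{enumerate}
\end{theorem}

For $X=\one$ the rank condition says that the sites are not collinear. The two parts then form a dichotomy.

\begin{proof}[Proof of (a)]
Since $W^\top\one=0$, the entries of $\Sigma/f$ are fixed linear combinations of the bounded functions $f_{ij}/f$. Their derivatives $(f_{ij}/f)(\alpha-\alpha_{ij})$ are integrable by Lemma~\ref{l:conv}. Also $\lambda_{\min}(\Sigma/f)\gtrsim g_K/g_1$. Hence \eqref{two} gives
\[
\int_\RR\frac{g_K}{g_1}\,\pi_1\,dx<\infty .
\]
The rank condition means that the vectors of $V$ of order at least two have codimension two. So $k_1=k_2=1$, and \eqref{lik} gives $L_1\lesssim g_K/g_1$ for almost every $y$. If $\rho$ is rough, then by \eqref{rough} $g_K\asymp g_1$ and all eigenvalues of $\Sigma$ are of order $g_1$. So $L_1\asymp1$ for every $y$.
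\end{proof}

\begin{proof}[Proof of (b)]
Let $l=\min(n,4)$ and $s=(s_1,\dots,s_l)$. Call $s$ \emph{generic} if no three of its points are collinear and its pairwise distances are all different. We attach to $s$ a signed measure $\mu_s$ of total mass zero. For $l=3$ let $\mu_s=\delta_{t_{12}}-\delta_{t_{13}}$. For $l=4$ let
\[
\mu_s=\sum_{i<j\le4}\xi_i\xi_j\,d_{ij}^2\,\delta_{t_{ij}},
\]
where $\xi_1,\dots,\xi_4$ are the signed maximal minors of the $4\times3$ matrix with rows $(1,s_i^\top)$. They are polynomials in $s$ with $\sum\xi_i=0$ and $\sum\xi_is_i=0$. Expanding $d_{ij}^2$ shows that $\mu_s$ has mass zero. Put $\xi_i=0$ for $i>4$. For generic $s$, the vector $\xi$ has order exactly two, because $\xi_1\neq0$ and some quadratic vanishes at $s_2,s_3,s_4$ but not at $s_1$.

Suppose that $s$ is generic and that the posterior is proper for some $y$. We first show that
\begin{equation}\label{claim}
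\mu_s*\alpha\in L^1 .
\end{equation}
The differences $e_i-e_j$ of coordinate vectors belong to $V$, and $Q_{e_i-e_j}=2f_{ij}$. By \eqref{two},
\begin{equation}\label{pairs}
|\alpha_{ij}-\alpha_{12}|\le2\pi_1 .
\end{equation}
If $n=3$, then $k_1=k_2=K=1$ and $L_1\gtrsim1$. So $\pi_1\in L^1$, and \eqref{pairs} gives \eqref{claim}. Steps 1 and 2 treat $n\ge4$, where $k_1=k_2=1$ and $k_i\ge2$ for $i\ge3$.

\medskip\noindent\emph{Step 1: $u\pi_1$ is integrable.}
Let $v=g_3/g_2\ge u$ and $U=Q_\xi/Q_{e_1-e_2}$. Lemma~\ref{l:flat}(b) and \eqref{two} give
\[
U\asymp u,\qquad \dot U/U=-2+O(v),\qquad |\dot U|\le2U\pi_1 .
\]
Choose $\delta>0$ such that $\dot U\le-U$ on $B=\{x:v(x)<\delta\}$. By \eqref{lik},
\[
L_1\gtrsim\frac{g_K}{g_1}\Bigl(\frac{g_K}{g_2}\Bigr)^{(m-2)/2}=u\Bigl(\frac{g_K}{g_2}\Bigr)^{m/2}\ge u\,v^{(K-2)m/2}.
\]
Thus $L_1\gtrsim u$ outside $B$, and propriety gives $\int_{B^c}U\pi_1<\infty$. For an interval $I=[x_1,x_2]$,
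\[
\int_{I\cap B}U\le-\int_{I\cap B}\dot U=U(x_1)-U(x_2)+\int_{I\setminus B}\dot U\le\sup U+2\int_{B^c}U\pi_1 .
\]
Hence $\int_BU<\infty$. Since $\pi_1$ is bounded, $u\pi_1\in L^1$.

\medskip\noindent\emph{Step 2: linearization.}
We have $U=-\sum_{i<j}\xi_i\xi_jf_{ij}/f_{12}$, and $f_{ij}/f_{12}=d_{ij}^2/d_{12}^2+O(u)$ by \eqref{fa}. Using \eqref{pairs} and the fact that $\mu_s$ has mass zero,
\[
\dot U=\sum_{i<j}\xi_i\xi_j\frac{f_{ij}}{f_{12}}(\alpha_{ij}-\alpha_{12})=d_{12}^{-2}\,\mu_s*\alpha+O(u\pi_1).
\]
Since $|\dot U|\lesssim u\pi_1$, Step 1 gives \eqref{claim}.

\medskip\noindent\emph{Step 3: inversion.}
It remains to show, for $l=3$ and $l=4$, that the generic $s$ satisfying \eqref{claim} form a null set. Suppose not. The function $s\mapsto\|\mu_s*\alpha\|_{L^1}$ is Borel, so it is bounded on some compact set $E$ of generic configurations with positive measure. The total variation of $\mu_s^\sharp$ is also bounded on $E$. Let $\mu_s^\flat$ be the reflection of $\mu_s^\sharp$ about zero, and put
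\[
\Lambda=\int_E\mu_s^\flat*\mu_s^\sharp\,ds .
\]
By Lemma~\ref{l:conv} and Fubini's theorem, $\Lambda*\alpha_*=\int_E\mu_s^\flat*(\mu_s*\alpha)\,ds\in L^1$. We check that Wiener's lemma applies to $\Lambda$.

The measure $\mu_s^\flat*\mu_s^\sharp$ consists of a positive atom at zero, an absolutely continuous part, and atoms at $t_{ij}-t_{i'j'}$ for different pairs $\{i,j\}$ and $\{i',j'\}$. Each such difference is a nonconstant real analytic function on the connected open set of $l$-tuples of distinct planar points. Its gradient is nonzero almost everywhere, so it maps Lebesgue measure on $E$ to an absolutely continuous measure. Therefore $\Lambda=c\delta_0+k$ with $c>0$ and $k\in L^1$.

Next, $\hat\Lambda(\omega)=\int_E|\widehat{\mu_s^\sharp}(\omega)|^2ds$. For fixed $\omega$ the integrand is real analytic in $s$ on the same connected set. So $\hat\Lambda(\omega)>0$ as soon as the integrand is nonzero at one configuration. For $l=3$ this is clear from Lemma~\ref{l:conv}, since $\hat\mu_s(\omega)=d_{12}^{-\ii\omega}-d_{13}^{-\ii\omega}$ and $\int t\,\mu_s(dt)=t_{12}-t_{13}$. For $l=4$ take a rectangle with sides $1$ and $b$, labelled cyclically. Then $\xi$ is a nonzero multiple of $(1,-1,1,-1)$. With $\zeta=1-\ii\omega/2$, the number $\hat\mu_s(\omega)$ is a nonzero multiple of
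\[
(1+b^2)^\zeta-1-b^{2\zeta}=b^2(\zeta-b^{-\ii\omega})+O(b^4),\qquad b\to0.
\]
If $\omega\ne0$, then $|\zeta|>1$ and this is nonzero for small $b$. For $\omega=0$ take $b=1$, where $\int t\,\mu_s(dt)$ is a positive multiple of $\log2$.

Wiener's lemma now gives $\alpha_*\in L^1$. By Lemma~\ref{l:conv} this contradicts $J(\rho)=\infty$.
\end{proof}

The test is easy to apply. If $\rho$ is nonincreasing, then $\alpha\ge0$ and $\int_{-\infty}^0\alpha=-\log\gamma(1)$, so the part of \eqref{J} over $h\ge1$ is finite. For the four standard families, $\alpha(x)$ converges exponentially fast as $x\to\infty$, except for the Mat\'ern correlation with smoothness one. There $\alpha(x)=2-(x+c)^{-1}+O(e^{-x})$ for a constant $c$, and the absolute value in \eqref{J} is $O(x^{-2})$. So $J<\infty$ for all of them.

\section{Counterexamples and the Hyperparameter $a$}\label{s:ex}

\subsection{Impropriety on every design}

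Theorem~\ref{t:main}(b) leaves out a null set of designs, which could contain lattices, and it assumes a constant mean. The next examples avoid both restrictions.

For each distance $d>0$ between sites, let $A_d$ be the matrix with entries $1_{\{d_{ij}=d\}}$. Call the design \emph{degenerate} if, for each $d$, the value $\xi^\top A_d\xi$ is the same for all unit vectors $\xi\in V$. Then $\Sigma$ is a multiple of the identity and $\pi_1\equiv0$ for every $\rho$, so there is no reference prior. For $X=\one$, the vectors $e_i-e_j$ show that only the equilateral triangle is degenerate. The $10\times10$ lattice used by \citet{ordonez} is nondegenerate with either their constant or their quadratic mean. To see this, take $d$ equal to the spacing and compare third differences along a row with steps $d$ and $2d$.

For $0<\kappa<2$, put $c(\zeta)=\zeta/\Gamma(1-\zeta/2)$ and $\epsilon_\kappa=c(\kappa)/\max_{0\le\omega\le1}|c(\kappa+\ii\omega)|\in(0,1]$. For example, $\epsilon_1=\{2\cosh(\pi/2)\}^{-1/2}>0.44$.

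\begin{theorem}\label{t:ex}
Consider the T-SR model with any nondegenerate design and the prior \eqref{prior}.
\begin{enumerate}[(a)]
\item For the wave correlation $\rho(h)=\sin(h)/h$, the posterior is improper for every $a$ and every $y$.
\item For $0<\kappa<2$ and $0<\epsilon<\epsilon_\kappa$, the function
\begin{equation}\label{osc}
\rho(h)=\exp\Bigl[-h^\kappa\Bigl\{1+\epsilon\sum_{j\ge1}2^{-j}\cos\Bigl(\frac{\log h}{j}\Bigr)\Bigr\}\Bigr]
\end{equation}
belongs to $\CC_\infty$. If $\one\in\col(X)$, the posterior is improper for every $a\le1$ and every $y$.
\end{enumerate}
\end{theorem}

The wave correlation is a textbook hole-effect model \citep{banerjee}, and it fails as $\phi\to0$. The function \eqref{osc} fails as $\phi\to\infty$. Oscillation on a logarithmic scale is the device behind the semistable laws of \citet{levy}. We use infinitely many frequencies so that one function serves for all designs.

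\begin{proof}
(a) Put $t=e^{-x}$. As $t\to\infty$ we have $\Sigma\to I$, so $L_a$ tends to a positive limit. For a unit vector $\xi\in V$,
\[
Q_\xi=1+O(1/t),\qquad \dot Q_\xi=-\sum_d\xi^\top A_d\xi\,\cos(td)+O(1/t).
\]
Choose unit vectors $\xi,\eta\in V$ such that the numbers $b_d=\xi^\top A_d\xi-\eta^\top A_d\eta$ are not all zero, and let $T(t)=\sum_db_d\cos(td)$. By \eqref{two}, $2\pi_1\ge|T(t)|-O(1/t)$. Now $T^2$ equals $\frac12\sum b_d^2$ plus finitely many cosines of nonzero frequency, so $\int_1^\infty T^2\,dt/t=\infty$. As $T$ is bounded, $\int_1^\infty|T|\,dt/t=\infty$. Hence \eqref{mass} fails.

(b) For $0<\re\zeta<2$, integration by parts gives $h^\zeta=c(\zeta)\int_0^\infty(1-e^{-h^2r^2})r^{-1-\zeta}dr$. Therefore
\[
-\log\rho(h)=\int_0^\infty(1-e^{-h^2r^2})\Bigl[c(\kappa)+\epsilon\sum_j2^{-j}\re\bigl\{c(\kappa+\ii/j)\,r^{-\ii/j}\bigr\}\Bigr]\frac{dr}{r^{1+\kappa}} .
\]
The bracket is positive, so $-\log\rho$ is a Bernstein function of $h^2$. It follows that $\rho$ is a completely monotone function of $h^2$ \citep[Chapter~3]{schilling}. Since $\rho(0)=1$ and $\rho(\infty)=0$, we get $\rho\in\CC_\infty$.

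We have $\limsup_{h\to0}\gamma(\lambda h)/\gamma(h)\le\lambda^\kappa(1+\epsilon)/(1-\epsilon)$, which is less than $\lambda^2$ for large $\lambda$. So $\rho$ is rough, and \eqref{lik} and \eqref{rough} give $L_a\gtrsim g_1^{a-1}\ge1$. Suppose that the posterior is proper. Then $\pi_1\in L^1$. By \eqref{two}, for any unit vectors $\xi,\eta\in V$ the ratio $Q_\xi/Q_\eta$ has a finite limit $\ell$ as $x\to\infty$.

Define the entire function $Z_\xi(\zeta)=-\sum_d(\xi^\top A_d\xi)\,d^\zeta$. Since $\xi^\top\one=0$,
\[
e^{\kappa x}Q_\xi(x)=Z_\xi(\kappa)+\epsilon\sum_j2^{-j}\re\bigl\{Z_\xi(\kappa+\ii/j)\,e^{-\ii x/j}\bigr\}+o(1),\qquad x\to\infty,
\]
and the same holds for $\eta$. These expressions are bounded, so $e^{\kappa x}(Q_\xi-\ell Q_\eta)\to0$. Multiply by $e^{\ii x/j}$, average over $[0,N]$ and let $N\to\infty$. This shows that $Z_\xi-\ell Z_\eta$ vanishes at $\kappa+\ii/j$ for every $j$. These points accumulate at $\kappa$, so $Z_\xi=\ell Z_\eta$ identically. Thus $\xi^\top A_d\xi=\ell\,\eta^\top A_d\eta$ for every $d$. Summing over $d$, with $\sum_dA_d=\one\one^\top-I$, gives $\ell=1$. The design is then degenerate, a contradiction.
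\end{proof}

\subsection{Optimal conditions on $a$}

We can now determine the values of $a$ that guarantee propriety when the correlation family is not specified.

\begin{theorem}\label{t:table}
Fix a nondegenerate design, $a\in(1-m/2,\ \nu_0/2+1)$, and one of the classes in Table~\ref{tab}. If $a$ satisfies the corresponding condition, the posterior under \eqref{prior} is proper for every $\rho$ in the class and almost every $y$. Otherwise there is a $\rho$ in the class for which it is improper for every $y$.
\end{theorem}

\begin{table}[htbp]
\centering
\caption{Necessary and sufficient conditions on $a$ for propriety throughout a class.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Class of correlation functions & $\one\in\col(X)$ & $\one\notin\col(X)$\\
\hline
$\CC_\infty$ & $a>1$ & $a>1/2$\\
Nonincreasing members of $\CC$ & $a>1$ & $a>1/2$\\
$\CC$ & no value of $a$ & no value of $a$\\
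\hline
\end{tabular}
\end{table}

\begin{proof}
Let $\rho\in\CC$ be nonincreasing, as all members of $\CC_\infty$ are. Then $\alpha\ge0$. For almost every $x$,
\[
-\dot g_1=2\{g_1-F([e^x,\infty))\}\ge2(g_1-g_K).
\]
Where $g_K\le g_1/2$, this gives $\|\Phi\|\lesssim1\le-\dot g_1/g_1$. Elsewhere $\lambda_{\min}(\Sigma)\gtrsim g_1$, and $\dot R_{ij}=f_{ij}\alpha_{ij}$ gives $\|\Phi\|\lesssim\sum_{i<j}\alpha_{ij}$. Since $f_{ij}\asymp g_1$, for every $b>0$ we get
\begin{equation}\label{weighted}
\int_\RR g_1^b\,\|\Phi\|\,dx\lesssim-\int_\RR g_1^{b-1}\dot g_1\,dx-\int_\RR f^{b-1}\dot f\,dx=\frac2b .
\end{equation}
Note that $K\ge1$, because $m\ge2$. If $a>1$, then \eqref{lik} gives $L_a\lesssim g_1^{a-1}$ for almost every $y$. If $\one\notin\col(X)$, then $k_1=0$, and for $a>1/2$ it gives $L_a\lesssim g_1^{a-1/2}$. In both cases \eqref{weighted} proves propriety.

Theorem~\ref{t:ex} shows that the first column and the last row cannot be improved. Finally, let $\one\notin\col(X)$ and $a\le1/2$, and take $\rho(h)=e^{-h}$, which is rough. Here $k_1=0$ and $k_i\ge1$ for $i\ge2$, so $L_a\gtrsim g_1^{a-1/2}\ge1$. Also $Q_{w_2}/Q_{w_1}\asymp g_1\to0$ as $x\to\infty$, so $\pi_1\notin L^1$ by \eqref{two}.
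\end{proof}

The bound $a>1/2$ is the one listed by \citet{ordonez}, following \citet{berger}, for four families. It thus extends to all monotone members of $\CC$. With an intercept, the reference value $a=1$ is exactly the point at which the general guarantee fails.

\begin{remark}\label{r:approx}
Let $\tilde\pi(x,\nu)$ be the approximate prior of \citet[Theorem~3.1]{ordonez}, written as a density in $x$, and let $\nu_0>4$. Appendix~\ref{a:approx} shows that $\tilde\pi\lesssim\nu^{-2}\|\Phi\|$, with $\asymp$ for large $\nu$. Since $\|\Phi\|\ge\pi_1$, all our impropriety results hold for $\tilde\pi$. By \eqref{weighted}, so does all of Theorem~\ref{t:table}. Theorem~\ref{t:main}(a) does not carry over. For rough $\rho$ with an intercept we have $L_1\asymp1$, while $\|\Phi\|\ge|\dot Q_{w_1}/Q_{w_1}|$ is not integrable because $Q_{w_1}\to0$. So $\tilde\pi$ gives an improper posterior at $a=1$ even for the exponential correlation, contrary to the intercept column of their Table~1. This is our reason for using the exact prior.
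\end{remark}

\section{Model selection}\label{s:ms}

\citet{berger} and \citet{ordonez} compare correlation functions through their marginal densities, which under the reference prior are proportional to the integral in \eqref{mass}. One might hope that this integral at least stays finite when a candidate is replaced by a nearly identical one. The next result shows when it does. Recall that $\rho$ belongs to a mean square differentiable field if and only if $\gamma(h)=O(h^2)$ as $h\to0$.

\begin{theorem}\label{t:stab}
Let $\rho\in\CC_\infty$ and $0<\epsilon\le1$. Let $\mathcal N_\epsilon$ be the set of $\tilde\rho\in\CC_\infty$ whose correlation matrices satisfy
\[
(1+\epsilon)^{-1}R(\phi)\preceq\tilde R(\phi)\preceq(1+\epsilon)R(\phi)
\]
for all finite sets of sites and all $\phi$.
\begin{enumerate}[(a)]
\item If $\gamma(h)=O(h^2)$, then $J(\tilde\rho)<\infty$ for every $\tilde\rho\in\mathcal N_\epsilon$.
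\item Otherwise $J(\tilde\rho)=\infty$ for some $\tilde\rho\in\mathcal N_\epsilon$, which can be chosen so that $\tilde\gamma(h)/\gamma(h)$ has a positive limit as $h\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:stab}. Part (b) applies to the power exponential correlations with exponent below two and to the Mat\'ern correlations with smoothness at most one. By Theorem~\ref{t:main}(b), each has an arbitrarily close competitor whose marginal density, with a constant mean, is infinite for almost every design and all data. The two variograms agree to leading order up to a constant factor. For these models, propriety therefore cannot be read from the leading term of the variogram.

\section{Discussion}\label{s:disc}

For planar sites, a constant mean and $\rho\in\CC$, propriety of the exact reference posterior depends on the correlation function alone, apart from null sets, and it is decided by $J(\rho)$. When it fails, more observations do not restore it. Within $\CC_\infty$, the differentiable models were the harder case for earlier proofs, yet they are the only ones for which propriety is stable.

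Some cases are not covered. With regressors other than a constant we prove sufficient conditions and give counterexamples, but we do not claim that $J(\rho)<\infty$ is necessary. At $a=1$, Theorem~\ref{t:main}(a) omits smooth correlations with an intercept and a linear trend in the coordinates, which \citet{mure} covers for the standard families. The necessity proof also uses the fact that the plane has exactly two independent contrasts of order one. Exact tests for polynomial trends, for higher dimensions and for models with a nugget remain to be found.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:prior}}\label{a:prior}

Integrating the likelihood over $\beta$ gives, up to a constant, the density of $z\sim t_m(0,\sigma^2\Sigma,\nu)$. Put $\tau=\log\sigma^2+m^{-1}\log|\Sigma|$ and $q=z^\top(\sigma^2\Sigma)^{-1}z$. The change from $(\log\sigma^2,x)$ to $(\tau,x)$ has unit Jacobian. Up to a function of $\nu$, the log density is $-m\tau/2-\frac{\nu+m}{2}\log(1+q/\nu)$. The scores for $\tau$ and $\nu$ depend on the data only through $q$. The score for $x$ is
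\[
\frac{\nu+m}{2}\,\frac{q}{\nu+q}\,\theta^\top\Bigl(\Phi-\frac{\tr\Phi}{m}I\Bigr)\theta,
\]
where $\theta=(q\sigma^2\Sigma)^{-1/2}z$ is uniform on the unit sphere and independent of $q$. The quadratic form has mean zero and variance $2\pi_1^2/\{m(m+2)\}$, and $q/(\nu+q)$ is Beta$(m/2,\nu/2)$. So this score is orthogonal to the other two, and $I_{xx}=\pi_1^2(\nu+m)/\{2(\nu+m+2)\}$. This gives \eqref{prior} with
\[
\pi_2^2\propto\frac{\nu+m}{\nu+m+2}\,(I_{\tau\tau}I_{\nu\nu}-I_{\tau\nu}^2).
\]
The determinant is positive, because the score for $\tau$ is nonzero and bounded in $q$ while the score for $\nu$ is unbounded. From \citet{lange}, $I_{\tau\tau}=m\nu/\{2(\nu+m+2)\}$ and
\[
4I_{\nu\nu}=\Psi_1\Bigl(\frac\nu2\Bigr)-\Psi_1\Bigl(\frac{\nu+m}2\Bigr)-\frac{2m(\nu+m+4)}{\nu(\nu+m)(\nu+m+2)},
\]
where $\Psi_1$ is the trigamma function. The expansion $\Psi_1(t)=t^{-1}+t^{-2}/2+t^{-3}/6+O(t^{-5})$ gives $4I_{\nu\nu}\sim2m(m+6)\nu^{-4}$. Hence $\pi_2=O(\nu^{-2})$.

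For $a$ in the stated interval, the integral over $\sigma^2$ is a beta integral. It equals a constant times $L_a(x)\,\nu^{a-1}\Gamma(\nu/2-a+1)/\Gamma(\nu/2)$, as in \citet[Proposition~3.1]{ordonez}. The factor in $\nu$ is positive and bounded on $(\nu_0,\infty)$, and \eqref{mass} follows. \qed

\subsection{Proof of Lemma~\ref{l:flat}}\label{a:flat}

Let $\Omega(t)=\sin(t)/t$ and $M(t)=W^\top[\Omega(td_{ij})]W$. With $t=re^{-x}$,
\begin{equation}\label{int}
\Sigma=\int M(t)\,F(dr),\qquad \dot\Sigma=-\int tM'(t)\,F(dr).
\end{equation}
Differentiation under the integral is valid because $t\Omega'(t)$ is bounded. Let $\theta$ be the projection on the plane of a uniform point of the unit sphere in $\RR^3$. It has a positive density on the unit disc, and $\Omega(t\|s\|)=E\,e^{\ii t\theta^\top s}$. So $M(t)$ is the Gram matrix of the functions $\theta\mapsto\sum_j(w_i)_je^{\ii t\theta^\top s_j}$. Distinct exponentials are linearly independent on a disc, so $M(t)$ is positive definite for $t>0$. Also $M(t)\to I$ as $t\to\infty$. Hence $M$, $M^{-1}$ and $tM'$ are bounded on $[1,\infty)$.

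For $0<t\le1$ let $D(t)=\diag(t^{k_i})$ and $N=D^{-1}MD^{-1}$. This is the Gram matrix of the functions $t^{-k_i}\sum_j(w_i)_je^{\ii t\theta^\top s_j}$. They extend analytically to $t=0$, with values
\[
\frac{\ii^{k_i}}{k_i!}\sum_j(w_i)_j(\theta^\top s_j)^{k_i}.
\]
These homogeneous polynomials are linearly independent. Indeed, a relation among those of degree $k$ would give a nonzero real combination of the $w_i$ with $k_i=k$ that has order greater than $k$, contrary to the choice of basis. Thus $N$ is smooth and positive definite on $[0,1]$. With $H=\diag(k_i)$,
\[
M=DND,\qquad tM'=D(HN+NH+tN')D .
\]
Combining the two ranges of $t$, and writing $G_t=\diag\{\min(1,t)^{2k_i}\}$, we get
\[
C^{-1}G_t\preceq M(t)\preceq CG_t,\qquad -CG_t\preceq tM'(t)\preceq CG_t\qquad(t>0).
\]
Integration in \eqref{int} proves (a).

The argument applies to any subspace $V$. For the span of $\xi$ it gives $Q_\xi\asymp g_k$. It also shows that the even entire function $q(t)=\sum_{i,j}\xi_i\xi_j\Omega(td_{ij})$ equals $ct^{2k}+O(t^{2k+2})$ near zero. As $q$ and $tq'$ are bounded, $|2kq(t)-tq'(t)|\le C\min(1,t)^{2k+2}$. Integration against $F$ proves (b). \qed

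\subsection{Proof of Lemma~\ref{l:conv}}\label{a:conv}

The formulas for $\widehat{\mu^\sharp}$ follow by integration by parts. Since $1-\hat\chi=\ii\omega/(1+\ii\omega)$, they give $\mu=\mu^\sharp*(\delta_0-\chi)$, and so $\mu*\alpha=\mu^\sharp*\alpha_*$.

Let $b$ be the uniform probability density on $[0,\log2]$, and take $\mu=\delta_0-b$. At $h=e^{-x}$ we have $b*\alpha(x)=\log_2\{\gamma(2h)/\gamma(h)\}$. Hence $J(\rho)=\|\mu^\sharp*\alpha_*\|_{L^1}$. The measure $\mu^\sharp$ is $\delta_0$ plus an integrable function. Its transform has no real zero, because $|\hat b(\omega)|<1$ for $\omega\ne0$ and $\widehat{\mu^\sharp}(0)=(\log2)/2$. By Wiener's lemma, $J(\rho)<\infty$ if and only if $\alpha_*\in L^1$.

In that case $\mu=\delta_t-\delta_0$ gives $\alpha(\cdot-t)-\alpha\in L^1$. So $\log\{f(x-t)/f(x)\}$ has bounded variation and converges as $x\to\infty$. The limit is additive in $t$ and at most $|t|\sup|\alpha|$ in absolute value, so it equals $\alpha_0t$ for some $\alpha_0$. Finally, $f\asymp g_1$ and $1\le g_1(x-t)/g_1(x)\le e^{2t}$ for $t\geq0$ give $\alpha_0\in[0,2]$. \qed

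\subsection{Proof of the bounds in Remark~\ref{r:approx}}\label{a:approx}

In the notation of \citet[Theorem~3.1]{ordonez},
\[
\tilde\pi^2=C(BD-8B_{12}^2)+16B_{11}C_{11}B_{12}-16BC_{11}^2-\tfrac12B_{11}^2D .
\]
Their matrix $R^{-1}P$ equals $W\Sigma^{-1}W^\top$, so on the $x$ scale their traces are our $\tr\Phi$ and $\tr\Phi^2$. The right side is a combination of $\tr\Phi^2=\|\Phi\|^2$ and $(\tr\Phi)^2\le m\|\Phi\|^2$, with coefficients that are continuous in $\nu>4$. As $\nu\to\infty$, their formulas give, uniformly in $x$,
\begin{gather*}
B\to m,\qquad C=\{2+o(1)\}\|\Phi\|^2,\qquad D=4I_{\nu\nu}\sim2m(m+6)\nu^{-4},\\
B_{12}\sim-m\nu^{-2},\qquad B_{11}=O(\nu^{-1}\|\Phi\|),\qquad C_{11}=O(\nu^{-3}\|\Phi\|).
\end{gather*}
Hence $\tilde\pi^2=\{4m^2(m+2)+o(1)\}\nu^{-4}\|\Phi\|^2$, and both bounds follow. \qed

\subsection{Proof of Theorem~\ref{t:stab}}\label{a:stab}

(a) Taking two sites shows that $\tilde\gamma\le(1+\epsilon)\gamma=O(h^2)$. So it suffices to treat $\rho$ itself. As $\rho$ is nonincreasing, the part of \eqref{J} over $h\ge1$ is finite. The function $e^{2x}g_1$ increases to $\int r^2F(dr)$, which is finite because $g_1\asymp f$. Therefore
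\[
\int_0^\infty u\,dx\le\frac1{g_1(0)}\int_\RR e^{2x}g_2\,dx=\frac1{g_1(0)}\int r^2F(dr)<\infty .
\]
By \eqref{fa}, $\alpha-2$ is integrable on $(0,\infty)$. So the part of \eqref{J} over $h\le1$ is finite too.

(b) If $J(\rho)=\infty$, take $\tilde\rho=\rho$. Otherwise let $\alpha_0$ be as in Lemma~\ref{l:conv}. By the second formula in \eqref{mix}, $f$ is nonincreasing and $e^{2x}f$ is nondecreasing. By hypothesis $e^{2x}f\to\infty$. For $j\ge1$ put $I_j=(e^{j-1},e^j]$, $p_j=P(I_j)/f(j)$ and
\begin{equation}\label{fj}
\varphi_j(x)=\int_{I_j}\{1-\exp(-r^2e^{-2x})\}P(dr)\asymp p_jf(j)\min(1,e^{2(j-x)}).
\end{equation}
The constants here are absolute. The two monotonicity properties give $f(j)\min(1,e^{2(j-x)})\le f(x)$. So, for every $N$,
\[
f(x)\le e^{2N-2x}+Cf(x)\sum_{j>N}p_j .
\]
If $\sum p_j$ converged, a large $N$ would give $f=O(e^{-2x})$. Hence $\sum p_j=\infty$, and we can choose $\epsilon_j\in(0,\epsilon]$ with $\epsilon_j\to0$ and $\sum\epsilon_jp_j=\infty$.

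For a sequence $b=(b_j)$ of zeros and ones, multiply $P$ by $1+b_j\epsilon_j$ on each $I_j$ and renormalize. The new measure has density between $(1+\epsilon)^{-1}$ and $1+\epsilon$ with respect to $P$, so it defines some $\rho_b\in\mathcal N_\epsilon$. The variogram of $\rho_b$ at $e^{-x}$ is a constant multiple of
\[
f_b=f+\sum_jb_j\epsilon_j\varphi_j,\qquad f\le f_b\le2f .
\]
Each $\varphi_j$ is $O(e^{-2x})=o(f)$, and $\sum\varphi_j\le f$. Since $\epsilon_j\to0$, it follows that $f_b/f\to1$ as $x\to\infty$. It remains to find $b$ with $J(\rho_b)=\infty$.

For a nonzero integer $H$ define
\[
T_j(b)=\log f_b(j)-2\log f_b(j+H)+\log f_b(j+2H).
\]
If $J(\rho_b)<\infty$, then $\log f_b(x)-\log f_b(x+H)$ has bounded variation by Lemma~\ref{l:conv}, and so $\sum_j|T_j(b)|<\infty$. Changing $b_j$ from $0$ to $1$ raises $\log f_b$ by an amount between $\epsilon_j\varphi_j/(4f)$ and $\epsilon_j\varphi_j/f$. By \eqref{fj}, it raises $T_j$ by at least
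\[
\epsilon_jp_j\Bigl\{c-C\min(1,e^{-2H})\frac{f(j)}{f(j+H)}\Bigr\},
\]
where $c,C>0$ are absolute constants. As $j\to\infty$, $f(j)/f(j+H)\to e^{\alpha_0H}$. Take $H$ large and positive if $\alpha_0<2$, and large and negative if $\alpha_0=2$. Then there is $j_0$ such that the increase is at least $c\,\epsilon_jp_j/2$ for all $j\ge j_0$, whatever the other entries of $b$.

Let the $b_j$ be independent fair coin tosses. For each $j\ge j_0$, we have $|T_j|\ge c\,\epsilon_jp_j/4$ with probability at least $1/2$. Suppose that $\sum|T_j|$ is finite for every $b$. Then for some $M$ the event $A=\{\sum|T_j|\le M\}$ has probability at least $3/4$, and
\[
M\ge\sum_{j\ge j_0}E\bigl(|T_j|\,1_A\bigr)\ge\frac{c}{16}\sum_{j\ge j_0}\epsilon_jp_j=\infty .
\]
This contradiction shows that $J(\rho_b)=\infty$ for some $b$. \qed

\end{document}
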